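# Fast equilibration of spin-fermion models to within logarithms of the RKKY temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear-scaling density matrix methods make each step of a spin-fermion simulation cheap, but they do not control the number of steps. We bound this number for $N$ classical unit spins coupled on site, with strength $J$, to free electrons. We assume finite-range hopping, no field on the spins at first order in $J$, and a temperature $T\le 1/3$ in units of the band energy. If the local density of states at the Fermi level is bounded and $T\ge CJ^2\ln^2(1/T)$, heat-bath dynamics equilibrates from any initial state in $\mathcal O(\ln(N/T))$ sweeps. For continuous spins, Langevin dynamics has a spectral gap bounded below independently of $N$, $T$ and $J$ in this regime. The exponent 2 is optimal: in dimension $d\ge2$, the half-filled Falicov-Kimball model with $J\le1$ orders, and relaxes exponentially slowly, when $T\ln(1/T)\le cJ^2$. Its ordering temperature is therefore $J^{2+o(1)}$ as $J\to0$.

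## I. Introduction

A spin-fermion model has one classical spin $s_i$ per lattice site and a single-particle Hamiltonian

$$H(s)=H_0+V(s),\qquad V(s)=J\bigoplus_i\tau(s_i). \tag{1}$$

In the classical Kondo lattice, $s_i$ is a unit vector in $\mathbb R^3$ and $\tau(s_i)$ is its dot product with the Pauli matrices. In the Falicov-Kimball model, $\tau(s_i)=s_i=\pm1$. Tracing out the electrons at temperature $T=1/\beta$ gives the spins the energy $\operatorname{tr}g(H(s))$, where $g(x)=-T\ln(1+e^{-\beta x})$. The forces are local elements of the density matrix $f(H)$, with $f=g'$.

Wang, Chern, Batista and Barros [1], building on Ref. [2], estimate all these forces at $\mathcal O(N)$ cost by differentiating a probing estimate of the energy. Their purpose is to simulate large metallic systems, notably itinerant magnets, at low temperature. For a whole simulation to scale nearly linearly, the equilibration time must also be nearly independent of $N$. This paper determines, up to logarithms, how low the temperature may be for this to be guaranteed.

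Second-order perturbation theory gives the Ruderman-Kittel-Kasuya-Yosida (RKKY) interaction [3], which suggests that the spins stay disordered until $T\sim J^2$. At that temperature, however, $\beta J\sim1/J$ is large. The expansion in $V$ need not converge, and some spin configurations open a gap much wider than $T$.

The closest rigorous work that we know is that of Kennedy and Lieb [4]; see Ref. [5] for a survey. For the half-filled Falicov-Kimball model they proved order at low temperature and its absence at high temperature. Their weak-coupling bounds, which we quote from memory and do not use, cover $T\lesssim J^{d+2}$ and, up to a logarithm, $T\gtrsim J$. As we recall, they also proposed $J^2$ as the true scale. The solution in infinite dimensions supports this exponent [6]. Recent mixing theorems and algorithms for weakly interacting fermions [7–9] treat a different setting, namely quantum interactions below a temperature-dependent threshold.

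Our main results are as follows.

1. Under the assumptions of Sec. II A, equilibration is fast down to $T\sim J^2\ln^2(1/T)$ whenever the local density of states is bounded at the Fermi level. No translation invariance or Fermi surface geometry is needed.
2. The half-filled Falicov-Kimball model in $d\ge2$ is ordered below $T\sim J^2/\ln(1/T)$. This fixes the exponent of its ordering temperature.
3. In the fast regime, gradient-based probing reproduces intensive equilibrium averages with a number of probing vectors that is independent of $N$.

The proof of the first result shows that the dynamics quickly produces spin configurations that act on the electrons like independent disorder. Such configurations perturb the electrons only on an energy scale of about $J^2$, rather than $J$. For independent potentials, this square-root cancellation is known from the Anderson model, where Black, Drogin and Hernández obtain it by random matrix methods (see Ref. [10] and its references). Here the potential is correlated through the very resolvent that we need to control, and we close this loop by induction in time. We also borrow Dobrushin's influence matrix [11] and its use in martingale bounds [12], path coupling [13], and the idea of a local burn-in period [14]. The proof of order starts from Kennedy and Lieb's observation that the energy is a function of $H^2$.

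## II. Equilibration and order

### A. Model and dynamics

Let $\Lambda$ be a finite subset of $\mathbb Z^d$ or a periodic box, with $N$ sites and $\ell^1$ distance $r_{ij}$. Each site has $q$ orbitals, and $A_{ij}$ denotes a $q\times q$ block of a matrix $A$. The Hermitian matrix $H_0$ includes the chemical potential. We assume $\|H_0\|\le1$ and $(H_0)_{ij}=0$ for $r_{ij}>r_0$.

Each spin is a unit vector in $\mathbb R^n$, $n\ge1$, with uniform probability measure $\nu$. The map $\tau$ is linear and Hermitian valued, with $\|\tau(u)\|\le|u|$. A *field* $v$ assigns to each site a vector with $|v_i|\le1$. The Gibbs measure is

$$\pi(\mathrm ds)\propto e^{F(s)}\prod_i\nu(\mathrm ds_i),\qquad F(v)=-\beta\operatorname{tr}\big[g(H(v))-g(H_0)-f(H_0)V(v)\big]. \tag{2}$$

The last term cancels the field that acts on the spins at first order in $J$. It vanishes for the Kondo lattice with spin-independent hopping. For the half-filled Falicov-Kimball model it selects the particle-hole symmetric point. The RKKY measure $\bar\pi$ is obtained by replacing $F$ with its quadratic Taylor polynomial $\bar F$ at $v=0$. Note that $\bar F$ is even.

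In *heat-bath dynamics*, each spin is resampled from its conditional law at the rings of a rate-one Poisson clock. One unit of time is thus one sweep. The spectral gap is the largest $\Delta$ such that

$$\Delta\operatorname{var}\phi\le\sum_i\langle\operatorname{var}_i\phi\rangle \tag{3}$$

for all $\phi$. Here $\langle\cdot\rangle$ is the average under $\pi$, and $\operatorname{var}_i$ is the variance conditional on all spins but $s_i$.

Throughout, $0<T\le1/3$. The letters $c,C,a$ denote positive constants that depend only on $d,q,n,r_0$. We write $\|\cdot\|_2$ for the Frobenius norm.

### B. Above the RKKY scale

The band structure enters through one number, $\chi$. Define

$$\chi=\max_i\operatorname{tr}\big[(|H_0|+T)^{-1}\big]_{ii},\qquad \kappa=\beta J^2\chi,\qquad\lambda=\ln\beta. \tag{4}$$

Always $3/4\le\chi\le q\beta$. We say that the local density of states is bounded if the spectral weight of $H_0$ in $[-E,E]$, at each site, is $\mathcal O(E)$ for all $E\ge T$. A sum over dyadic energy shells then gives $\chi=\mathcal O(\lambda)$.

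**Theorem 1.** *There is $c_0>0$, depending only on $d,q,n,r_0$, such that the following hold whenever*

$$\kappa\lambda\le c_0. \tag{5}$$

*(a) From any initial state, the law of heat-bath dynamics at time $t$ is within $N\beta^Ce^{-t/8}$ of $\pi$ in total variation. The spectral gap is at least $1/8$.*

*(b) The covariance of any component of $s_i$ with any component of $s_j$ is at most $\beta^C\exp(-r_{ij}/\beta^C)$ in absolute value.*

*(c) For $n\ge2$, the Langevin dynamics with generator $\sum_i(\nabla_i^2+\nabla_iF\cdot\nabla_i)$ on the product of spheres has spectral gap at least $(n-1)/32$.*

*(d) There is a coupling of $s\sim\pi$ and $\bar s\sim\bar\pi$ with $\mathbb P[s_i\ne\bar s_i]\le CJ\chi\lambda+T$ for every $i$.*

A free spin has Langevin gap $n-1$, so the electrons slow the relaxation by a factor of at most 32. Part (d) justifies RKKY theory. For a bounded density of states and the lowest temperature allowed by Eq. (5), its error is of order $J$ up to logarithms, whereas the RKKY coupling $\beta J^2$ is only logarithmically small.

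### C. Below the RKKY scale

By the *half-filled model* we mean $\Lambda=\{1,\dots,L\}^d$ with $L\ge2$, $d\ge2$ and open boundaries, where $H_0$ is $1/(2d)$ times the adjacency matrix. The staggered spins are $\sigma_i=(-1)^{|i|}s_i$.

**Theorem 2.** *Consider the half-filled model with $0<J\le1$.*

*(a) In the Falicov-Kimball case there is $C_0=C_0(d)$ such that, if $\beta J^2\ge C_0\lambda$, then $\langle\sigma_i\sigma_j\rangle\ge1/2$ for all $i,j$, and $\Delta\le CN^2e^{-cL^{d-1}}$.*

*(b) In the Kondo case, $\Delta\le C\big[(\lambda T/J^2)^{d/2}+1/N\big]$.*

The proof is in Appendix B. For both models, Theorem 1(a) therefore fails in large boxes once $\lambda T\ll J^2$.

The eigenfunctions of $H_0$ in the half-filled model are bounded by $C/\sqrt N$. For $L\ge\beta$, comparison with a Riemann sum gives $\chi\le C\int\mathrm d^dk/(|\epsilon_k|+T)$, where $\epsilon_k$ is the dispersion. The density of states is bounded for $d\ge3$ and has a logarithmic singularity for $d=2$. Hence $\chi\lambda\le C\lambda^p$, with $p=2$ for $d\ge3$ and $p=3$ for $d=2$. Since $\langle s_i\rangle=0$ by symmetry, the two theorems combine as follows.

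**Corollary.** *Let $T_c$ be the supremum of the temperatures $T\le1/3$ at which the half-filled Falicov-Kimball model has long-range order as $L\to\infty$. For small $J$,*

$$\frac{cJ^2}{\ln(1/J)}\le T_c\le CJ^2\ln^p(1/J). \tag{6}$$

## III. Relaxation from an arbitrary state

We now prove Theorem 1. The constant $c_0$ is chosen last, and no other constant depends on it. We may assume $\beta J^2\le1$, and so $J\le1$.

### A. Tame fields

Let $\Pi_i$ project onto site $i$, and put $W_\eta=(|H_0|+\eta)^{-1/2}$. For $\eta\ge T$,

$$\|W_\eta\|^2\le1/\eta,\qquad\|W_\eta\Pi_i\|_2^2\le\chi. \tag{7}$$

Given $\theta\ge T$, we call a field $v$ *$\theta$-tame* if

$$\|W_\eta V(v)W_\eta\|\le\sqrt{\theta/\eta}\qquad\text{for all }\eta\ge\theta. \tag{8}$$

Thus $\theta$ is an energy scale above which $V(v)$ is a small perturbation. The $\theta$-tame fields form a convex set, and every field is $\max(J,T)$-tame.

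Let $v^{i\to u}$ be $v$ with $v_i$ replaced by $u$. Let $p_i^v(u)\propto\exp F(v^{i\to u})$ be the conditional density of spin $i$ with respect to $\nu$, and let $\bar p_i^v$ be its RKKY counterpart. We write $D(x,y)$ for the number of sites where $x$ and $y$ differ, and $\|\cdot\|_1$ for the norm of $L^1(\nu)$. The dynamical argument uses only the following facts, proved in Appendix A.

**Lemma 1.** *Assume Eq. (5), and let $x,y$ be fields.*

*(i) $1/2\le p_i^x\le2$.*

*(ii) If $x$ and $y$ are $T$-tame, then $\sum_i\|p_i^x-p_i^y\|_1\le D(x,y)/2$.*

*(iii) If $x$ is $\theta$-tame, then $\delta(x):=\max_i\|p_i^x-\bar p_i^x\|_1\le C\beta J\chi\lambda\theta$.*

*(iv) $\|p_i^x-p_i^y\|_1\le C\beta^2\sum_{j:\,x_j\ne y_j}e^{-2aTr_{ij}}$.*

*(v) The RKKY densities obey (i) and (iv). Moreover, $\|\bar p_i^x-\bar p_i^y\|_1\le\sum_{j:\,x_j\ne y_j}\mathcal K_{ij}$ for a fixed symmetric nonnegative matrix $\mathcal K$ with row sums at most $1/2$.*

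We couple all processes at once. They share the same clocks, and each ring carries an independent sequence of pairs $(u,z)$, with $u\sim\nu$ and $z$ uniform in $[0,2]$. A process that must sample from a density $p$ takes the first $u$ with $z\le p(u)$. Consider the first pair accepted under either $p$ or $p'$. It shows that the two outputs differ with probability at most $\|p-p'\|_1$.

### B. Spins in a finite region

The dynamics *restricted* to $B\subset\Lambda$ sets the field to zero outside $B$ and updates only the spins in $B$. The electrons still move on all of $\Lambda$.

**Lemma 2.** *Let $|B|=b$. Let $X,X'$ be restricted heat-bath processes, and let $\bar X$ be a restricted RKKY process, with arbitrary initial states. Then*

$$\mathbb P[X(t)\ne X'(t)]\le\epsilon(b,t),\qquad \mathbb P[X_i(t)\ne\bar X_i(t)]\le CJ\chi\lambda+\epsilon(b,t),$$

*where $\epsilon(b,t)=Cb^2\beta^2\big(e^{-t/6}+t\,e^{-1/(152\kappa)}\big)$.*

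*Proof.* We first count time in updates. Let $X^m$ be the state after $m$ updates at uniformly chosen sites of $B$. Let $\mathsf P$ and $\bar{\mathsf P}$ be the true and RKKY transition operators. Put $\alpha=1-1/(2b)$ and $\bar\alpha=1-1/(4b)$.

*Step 1: Expansion around the RKKY dynamics.* Let $\Gamma=(1-1/b)I+\mathcal K/b$, restricted to $B$. Each $\Gamma^k$ is symmetric and nonnegative, with row sums at most $\alpha^k$. By Lemma 1(v), one update of two RKKY chains takes their vector of disagreement probabilities to at most $\Gamma$ times that vector.

Let $h_k(x)$ be the mean RKKY state after $k$ updates from $x$. If $x$ and $y$ differ only at $j$, then

$$|h_k(x)_i-h_k(y)_i|\le2(\Gamma^k)_{ij}. \tag{9}$$

Since $\bar F$ is even, $h_k(-x)=-h_k(x)$. Summing Eq. (9) over $j$ therefore gives $|h_k(x)_i|\le\alpha^k$. Using $h_0(x)=x$ and $h_{k+1}=\bar{\mathsf P}h_k$, we telescope:

$$X^m=h_m(X^0)+\sum_{l=1}^m\xi_l+\sum_{l=1}^me_l, \tag{10}$$

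$$\xi_l=h_{m-l}(X^l)-\mathsf Ph_{m-l}(X^{l-1}),\qquad e_l=(\mathsf P-\bar{\mathsf P})h_{m-l}(X^{l-1}).$$

For fixed $m$, the $\xi_l$ are martingale differences. By Eq. (9),

$$|(e_l)_i|\le\frac2b\,\alpha^{m-l}\,\delta(X^{l-1}). \tag{11}$$

*Step 2: The martingale term.* Fix $m$ and $\eta\in[T,\beta J^2]$. For a vector $w$ supported on $B$, write

$$A(w)=\sqrt{\beta\eta}\;W_\eta V(w)W_\eta=\sum_iA_i,$$

where $A_i$ is the contribution of site $i$. Equation (7) gives

$$\|A_i\|\le\kappa|w_i|,\qquad A_i^2\preceq\kappa\eta\,|w_i|^2\,W_\eta\Pi_iW_\eta .$$

Take $k=m-l$ and $w=h_k(X^l)-h_k(X^{l-1})$. If update $l$ occurs at site $j$, then $|w_i|\le2(\Gamma^k)_{ij}$, and so $\|A(w)\|\le2\kappa$. Operator convexity of the square yields

$$A(w)^2\preceq\Big(\sum_i|w_i|\Big)\sum_{i:\,w_i\ne0}\frac{A_i^2}{|w_i|}\preceq4\kappa\eta\sum_i(\Gamma^k)_{ij}W_\eta\Pi_iW_\eta .$$

The average of the right side over $j$ is at most $(4\kappa/b)\alpha^kI$. Now $\xi_l$ is $w$ minus its conditional mean. Hence $\|A(\xi_l)\|\le4\kappa$, and the conditional second moments of the $A(\xi_l)$ sum to at most $8\kappa I$. These bounds do not require tameness.

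We apply the matrix Freedman inequality [15]. It concerns a Hermitian martingale of dimension $Q$, started at zero, whose increments have norm at most $\rho$ and whose summed conditional second moments have norm at most $\varsigma^2$. The probability that its norm reaches $y$ is at most

$$2Q\exp\Big[-\frac{y^2/2}{\varsigma^2+\rho y/3}\Big].$$

All our matrices are supported on the range of $W_\eta\sum_{i\in B}\Pi_i$. We may therefore take $Q=qb$, independently of $N$. With $y=1/3$ the bound is $2qb\,e^{-1/(152\kappa)}$.

Take a union bound over the first $m$ times and over the at most $3\lambda$ values $\eta=T,2T,4T,\ldots\le\beta J^2$. The norm $\|W_\eta VW_\eta\|$ is nonincreasing in $\eta$, and $\sqrt2/3<1/2$. Thus, outside an event of probability

$$\varepsilon_m=6qb\lambda m\,e^{-1/(152\kappa)},$$

the martingale term of Eq. (10) satisfies, at every time up to $m$,

$$\Big\|W_\eta V\Big(\sum_l\xi_l\Big)W_\eta\Big\|\le\tfrac12\sqrt{T/\eta}\qquad(T\le\eta\le\beta J^2). \tag{12}$$

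*Step 3: Induction on the tameness scale.* Put $\theta_m=\max(T,4J\bar\alpha^m)$. We claim that $X^m$ is $\theta_m$-tame for as long as Eq. (12) holds. This is true at $m=0$. Suppose that it is true before time $m$. Lemma 1(iii) gives

$$J\delta(X^{l-1})\le C\kappa\lambda\,\theta_{l-1}\le C\kappa\lambda\,\bar\alpha^{-(m-l+1)}\theta_m .$$

Since $\alpha\le\bar\alpha^2$, Eq. (11) sums to

$$J\sum_l|(e_l)_i|\le C\kappa\lambda\,\theta_m\le\theta_m/4 .$$

Also $J|h_m(X^0)_i|\le J\alpha^m\le\theta_m/4$. For $\eta\ge\theta_m$, these two parts of Eq. (10) contribute at most $\theta_m/(2\eta)\le\frac12\sqrt{\theta_m/\eta}$ to the left side of Eq. (8). Adding Eq. (12) proves Eq. (8) for $\eta\le\beta J^2$. For larger $\eta$, the trivial bound $J/\eta\le\sqrt{T/\eta}$ suffices. This proves the claim. In particular, the state is $T$-tame from time $m_1=\lceil4b\ln(4\beta)\rceil$ onward, for as long as Eq. (12) holds.

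*Step 4: Contraction.* While $X$ and $X'$ are both $T$-tame, Lemma 1(ii) shows that each update multiplies the conditional expectation of $D(X,X')$ by at most $\alpha$. Therefore

$$\mathbb P[X^m\ne X'^m]\le b\,\alpha^{m-m_1}+2\varepsilon_m .$$

Next let $\rho^l$ be the vector of disagreement probabilities of $X^l$ and $\bar X^l$. It satisfies $\rho^{l+1}_i\le(\Gamma\rho^l)_i+\mathbb E\,\delta(X^l)/b$. For $m_1\le l\le m$ we have $\mathbb E\,\delta(X^l)\le CJ\chi\lambda+2\varepsilon_m$. Hence

$$\rho_i^m\le\alpha^{m-m_1}+CJ\chi\lambda+4\varepsilon_m .$$

Both bounds are trivial for $m<m_1$.

The number of updates by time $t$ is Poisson with mean $bt$, and is independent of the discrete chains. It lies in $[bt/3,3bt]$ except with probability $2e^{-t/4}$. In that range $\alpha^{m-m_1}\le C\beta^2e^{-t/6}$ whenever $m\geq m_1$, and the lemma follows. ∎

### C. Removing the restriction

Consider two coupled processes, both true or both RKKY, of which one may be restricted to a set $B$. Let $\mathcal D$ contain all sites where they differ initially, including the complement of $B$. By Lemma 1(iv), the disagreement probabilities obey

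$$\dot\rho_i\le C\beta^2\sum_je^{-2aTr_{ij}}\rho_j\qquad(i\notin\mathcal D).$$

With $\zeta=C\beta^{d+2}$, the right side of the next inequality is a supersolution, and is at least 1 on $\mathcal D$. Thus

$$\rho_i(t)\le\exp\big[\zeta t-aT\operatorname{dist}(i,\mathcal D)\big]. \tag{13}$$

Set $t_*=K\lambda$, with $K\ge8$ to be fixed, and $\ell=2(\zeta+1)t_*/(aT)$. For $t\le t_*$ and distance $r\ge\ell$, the bound (13) is at most $e^{-t_*-aTr/2}$. A ball of radius $\ell$ has at most $b_*=(2\ell+1)^d\le(K\beta)^C$ sites.

Start two unrestricted processes from states that differ only at $j$. Sites with $r_{ij}>\ell$ contribute at most $C\beta^de^{-t_*}$ to the expected number of disagreements at time $t_*$. For each remaining site $i$, compare both processes with their restrictions to the ball of radius $\ell$ around $i$. By Eq. (13) and Lemma 2, they disagree at $i$ with probability at most $\epsilon(b_*,t_*)+2e^{-t_*}$. Altogether,

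$$\mathbb E\,D\big(X(t_*),X'(t_*)\big)\le(K\beta)^C\big(\beta^{-K/6}+e^{-1/(152\kappa)}\big), \tag{14}$$

with $C$ independent of $K$.

Fix $K$ so that $2(K\beta)^C\le\beta^{K/24}$ for all $\beta\ge3$. Then take $c_0\le6/(152K)$. The right side of Eq. (14) is now at most $e^{-t_*/8}$. For $t\le t_*$, the expected number of disagreements is at most $b_*+C\beta^d$.

Any two states $x,y$ are joined by $D(x,y)$ single-site changes. The triangle inequality and the Markov property therefore give

$$\mathbb E\,D\big(X(t),X'(t)\big)\le\beta^Ce^{-t/8}D(x,y)\qquad(t\ge0). \tag{15}$$

### D. Equilibrium properties

*Proof of Theorem 1.* (a) Draw $y$ from $\pi$ in Eq. (15) to obtain the total variation bound. The heat-bath generator $\mathcal L$ is self-adjoint on $L^2(\pi)$. For bounded $\phi$ of mean zero, we have shown that $\langle\phi\,e^{t\mathcal L}\phi\rangle=\mathcal O(e^{-t/8})$. The spectral measure of $-\mathcal L$ in $\phi$ is thus supported in $[1/8,\infty)$. Such $\phi$ are dense among functions of mean zero, so $\Delta\ge1/8$.

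(b) Let $i\ne j$, $r=r_{ij}/3$ and $t=aTr/(2\zeta)$. Start $X$ from a fixed state $x$, and $X'$ from $y\sim\pi$. Use an intermediate initial state that equals $y$ within distance $r$ of $i$, and $x$ elsewhere. Equations (13) and (15) give

$$\mathbb P[X_i(t)\ne X_i'(t)]\le(2r+1)^d\beta^Ce^{-t/8}+e^{-aTr/2}.$$

Except with probability $e^{-aTr/2}$, the spin $X_i(t)$ also agrees with the process restricted to the ball of radius $r$ around $i$. The same holds at $j$. The two restricted processes are independent, because the balls are disjoint. The covariance is at most a constant times the sum of these probabilities, which proves (b).

(c) The Laplacian on the sphere has gap $n-1$. By Lemma 1(i), $\langle\operatorname{var}_i\phi\rangle\le\frac4{n-1}\langle|\nabla_i\phi|^2\rangle$. Insert this in Eq. (3).

(d) Start the true dynamics from $\pi$ and the RKKY dynamics from $\bar\pi$, and run both to time $t_*$. Restricting to the ball of radius $\ell$ around $i$, we find that they disagree at $i$ with probability at most $CJ\chi\lambda+\epsilon(b_*,t_*)+2e^{-t_*}$. By our choice of $K$, the last two terms sum to at most $e^{-t_*/8}\le T$. ∎

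## IV. Simulation with gradient-based probing

Let $g_M(x)=\sum_{m\le M}c_m\mathcal T_m(x/2)$ be the undamped Chebyshev truncation of $g$ on $[-2,2]$. Color the orbitals so that distinct orbitals of the same color are more than $r_0M$ apart. This takes $S\le CM^d$ colors. The probing matrix $R$ of Ref. [1] has one column for each color, with arbitrary fixed phases. By the finite range of $H$,

$$\operatorname{tr}R^\dagger g_M(H(v))R=\operatorname{tr}g_M(H(v))\qquad\text{for every }v. \tag{16}$$

Automatic differentiation gives all the corresponding forces in $\mathcal O(NMS)$ operations [1]. Define $F_M$ and $\pi_M$ by putting Eq. (16) in place of $\operatorname{tr}g(H(v))$ in Eq. (2).

**Theorem 3.** *Assume Eq. (5), with $c_0$ decreased if necessary, and let $0<\varepsilon<1$.*

*(a) If $M\ge C\beta\ln(\beta/\varepsilon)$, then Theorem 1(a) and (c) hold for $\pi_M$. If an observable $\phi$ changes by at most $1/N$ when one spin changes, then its averages under $\pi_M$ and $\pi$ differ by at most $\varepsilon$.*

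*(b) Given the coefficients $c_m$ and the linear term of Eq. (2), a sample within total variation distance $\varepsilon$ of $\pi$ can be generated in an expected $\mathcal O\big(N\beta^{d+2}\ln^{d+3}(N\beta/\varepsilon)\big)$ operations on real numbers.*

*Proof.* (a) The function $g$ is analytic and bounded by a constant for $|\operatorname{Re}x|\le3$, $|\operatorname{Im}x|\le T$. Hence $|c_m|\le Ce^{-cTm}$.

For a polynomial $P$, the second derivative of $\operatorname{tr}P(H)$ in directions $A,A'$ is at most $\sup|P''|\,\|A\|_2\|A'\|_2$, by the divided difference formula. The first and second spin derivatives of $\operatorname{tr}\mathcal T_m(H/2)$ are thus at most $CJm^2$ and $Cm^4$. The mixed derivative at sites $i,j$ vanishes unless $r_{ij}\le r_0m$. Summing over $m>M$, and decreasing $a$ if necessary, we obtain

$$|\nabla_i(F-F_M)|\le J\beta^Ce^{-cTM},\qquad\|\nabla_i\nabla_j(F-F_M)\|\le\beta^Ce^{-cTM}e^{-2aTr_{ij}}. \tag{17}$$

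Appendix A proves Lemma 1(i) and (ii) with a factor of two to spare. Adding Eq. (17) to the bounds there shows that Lemma 1 holds for $F_M$, with the same RKKY densities. Section III therefore applies to $\pi_M$.

Let $\phi_t=e^{t\mathcal L}\phi$, and let $\mathcal L_M$ be the heat-bath generator of $\pi_M$. By Eq. (15), a change of one spin changes $\phi_t$ by at most $\beta^Ce^{-t/8}/N$. By Eqs. (17) and (A4), the conditional densities of the two models differ by at most $\beta^Ce^{-cTM}$ in $L^1$. Since $\pi_M$ is stationary for $\mathcal L_M$,

$$\Big|\frac{\mathrm d}{\mathrm dt}\int\phi_t\,\mathrm d\pi_M\Big|=\Big|\int(\mathcal L-\mathcal L_M)\phi_t\,\mathrm d\pi_M\Big|\le\beta^Ce^{-cTM}e^{-t/8}.$$

Integrate over $t$ and use $\phi_t\to\langle\phi\rangle$.

(b) Apply (a) with accuracy $\varepsilon/(2N)$ to indicator functions divided by $N$. Then $\pi_M$ is within $\varepsilon/2$ of $\pi$. Run its heat-bath dynamics for $C\ln(N\beta/\varepsilon)$ sweeps.

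An update proposes $u\sim\nu$ and accepts it with probability $\frac12\exp[F_M(s^{i\to u})-F_M(s^{i\to0})]$, repeating until acceptance. This takes $\mathcal O(1)$ proposals on average. The exponent is the integral of a polynomial along the segment from $0$ to $u$, so Gauss quadrature with $M$ nodes evaluates it exactly. Each node requires $g_M'(H)_{ii}$, which a Chebyshev recursion started at site $i$ gives in $\mathcal O(M^{d+1})$ operations. ∎

## V. Conclusions

For the models of Sec. II A with a bounded local density of states, equilibrium can be sampled at a cost nearly linear in $N$ down to $T\sim J^2\ln^2(1/T)$. In the same range the spins are locally described by RKKY theory. The exponent 2 cannot be improved for heat-bath dynamics, and it is the weak-coupling exponent of the ordering temperature of the half-filled Falicov-Kimball model.

Several questions remain. The logarithms in Eq. (6) do not match, and we have not proved long-range order for the Kondo lattice. Our Langevin bounds concern continuous time. Theorem 3 also uses enough colors to resolve the thermal length. It would be useful to have an equilibrium error bound for the much smaller values of $S$ at which the algebraic convergence of Ref. [1] applies.

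## Appendix A: Electronic response of tame fields

### 1. Derivatives of the free energy

Let $\omega$ run over the Matsubara frequencies $\pi T(2\mathbb Z+1)$, so that $\sum_\omega\omega^{-2}=\beta^2/4$. Put $G=(H(v)-\mathrm i\omega)^{-1}$ and $G^0=(H_0-\mathrm i\omega)^{-1}$. Since $f(H)-f(H_0)=-T\sum_\omega(G-G^0)$,

$$u\cdot\nabla_iF=J\sum_\omega\operatorname{tr}\tau(u)(G-G^0)_{ii},$$

$$(u\cdot\nabla_i)(u'\cdot\nabla_j)F=-J^2\sum_\omega\operatorname{tr}\tau(u)G_{ij}\tau(u')G_{ji}.$$

Here the gradients are taken in $\mathbb R^n$. Using $G_{ji}(\omega)=G_{ij}(-\omega)^\dagger$, we find

$$\|\nabla_i\nabla_jF(v)\|\le k_{ij}(v):=J^2\sum_\omega\|G_{ij}\|_2^2=k_{ji}(v). \tag{A1}$$

We also need the Combes-Thomas bound [16]. Let $A$ have bounded range and bounded entries. Suppose $\|(A-z)^{-1}\|\le1/\delta$, and let $0<\delta_0\le\min(\delta,1)$. For small $a$, conjugating $A$ by the diagonal matrix with entries $e^{a\delta_0r_{\cdot j}}$ changes it by at most $\delta/2$ in norm. Therefore

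$$\|[(A-z)^{-1}]_{ij}\|\le(2/\delta)e^{-a\delta_0r_{ij}}. \tag{A2}$$

In particular, $k_{ij}(v)\le C\beta^2e^{-2aTr_{ij}}$ for every field $v$.

### 2. Resolvent bounds

We claim that every $\theta$-tame field satisfies

$$\|G_{ii}\|\le C\chi\beta\theta,\qquad\sum_jk_{ij}\le C\kappa\beta\theta,\qquad|\nabla_i(F-\bar F)|\le C\beta J\chi\lambda\theta. \tag{A3}$$

Write $W=W_{|\omega|}$ and $Z=WVW$. Then $G^0=WY_0W$, where $Y_0=(|H_0|+|\omega|)G^0$ has norm at most $\sqrt2$. Let $E=G-G^0+G^0VG^0$.

First let $\omega$ be any real number with $|\omega|\ge8\theta$. Then $\|Z\|\|Y_0\|\le1/2$, so $G=WYW$ with $Y=Y_0(I+ZY_0)^{-1}$ and $\|Y\|\le3$. The resolvent identity gives

$$G-G^0=-WYZY_0W,\qquad E=WY_0ZYZY_0W.$$

By Eqs. (7) and (8),

$$\|G_{ii}\|\le3\chi,\qquad\|G\Pi_i\|_2^2\le\frac{9\chi}{|\omega|},\qquad\|(G-G^0)\Pi_i\|_2^2\le\frac{C\chi\theta}{\omega^2},\qquad\|E_{ii}\|\le\frac{C\chi\theta}{|\omega|}.$$

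Now let $\pi T\le|\omega|<\omega':=8\theta$. Since $(H^2+\omega^2)^{-1}\preceq(\omega'/\omega)^2(H^2+\omega'^2)^{-1}$,

$$\|\Pi_iG\|_2^2=\|G\Pi_i\|_2^2\le C\chi\theta/\omega^2.$$

The identity $G(\omega)=G(\omega')+\mathrm i(\omega-\omega')G(\omega)G(\omega')$ then gives $\|G_{ii}\|\le C\chi\theta/|\omega|$. Comparing $W$ with $W_{\omega'}$ gives $\|Z\|\le8\theta/|\omega|$. Hence $G^0_{ii}$ and $(G^0VG^0)_{ii}$ also have norm at most $C\chi\theta/|\omega|$, and so does $E_{ii}$.

The two cases prove the first bound in Eq. (A3). They also show that, at every Matsubara frequency,

$$\|G\Pi_i\|_2^2\le2\|G^0\Pi_i\|_2^2+\frac{C\chi\theta}{\omega^2},\qquad\|E_{ii}\|\le\frac{C\chi\theta}{|\omega|}.$$

The second bound follows because $\sum_jk_{ij}=J^2\sum_\omega\|G\Pi_i\|_2^2$ and

$$\sum_\omega\frac1{x^2+\omega^2}=\frac{\beta\tanh(\beta x/2)}{2x}\le\frac\beta{|x|+T}.$$

For the third bound, note that $u\cdot\nabla_i(F-\bar F)=J\sum_\omega\operatorname{tr}\tau(u)E_{ii}$. Frequencies $|\omega|\le1$ contribute at most $C\beta J\chi\lambda\theta$. For $|\omega|>1$ we use $\|E\|\le J^2/|\omega|^3$. These frequencies contribute at most $C\beta J^3$, which is smaller because $J^2\le T\le\theta$.

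### 3. Proof of Lemma 1

For probability densities $p\propto e^\phi$ and $p'\propto e^\psi$ on the sphere, differentiation along the linear interpolation of $\phi$ and $\psi$ gives

$$\|p-p'\|_1\le\max(\phi-\psi)-\min(\phi-\psi)\le2\sup_{|u|\le1}|\nabla(\phi-\psi)(u)|. \tag{A4}$$

With $v_t=(1-t)x+ty$, Eq. (A1) then yields

$$\|p_i^x-p_i^y\|_1\le4\sum_{j\ne i:\,x_j\ne y_j}\int_0^1\sup_{|u|\le1}k_{ij}(v_t^{i\to u})\,\mathrm dt. \tag{A5}$$

*Parts (iv) and (v).* Part (iv) follows from Eqs. (A2) and (A5). The Hessian of $\bar F$ is that of $F$ at the $T$-tame field $0$. We may thus take $\mathcal K_{ij}=4k_{ij}(0)$, whose row sums are at most $C\kappa$. Likewise $|\nabla_i\bar F|\le C\kappa$. This proves (v).

*Part (i).* If $J\ge T$, every field is $J$-tame, and Eq. (A3) gives $|\nabla_iF|\le C\kappa\lambda$. If $J<T$, every field is $T$-tame, and the Hessian bound together with $\nabla F(0)=0$ gives $|\nabla_iF|\le C\kappa$. In both cases $|\nabla_iF|\le1/8$ for small $c_0$. A bound of $1/4$ already implies (i).

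*Part (ii).* Each $v_t$ is $T$-tame. Let $G$ and $G'$ be the resolvents of $v_t$ and $v_t^{i\to u}$. Then

$$G'_{ij}=G_{ij}-J\,G_{ii}\,\tau\big(u-(v_t)_i\big)\,G'_{ij}.$$

We have $2J\|G_{ii}\|\le CJ\chi\le C\sqrt{q\kappa}\le1/2$, so $k_{ij}(v_t^{i\to u})\le4k_{ij}(v_t)$. Sum Eq. (A5) over $i$, using the symmetry of $k$ and Eq. (A3). The result is at most $C\kappa D(x,y)\le D(x,y)/4$.

*Part (iii).* Changing one site changes $\|W_\eta VW_\eta\|$ by at most $2J\sqrt{\chi/\eta}=2\sqrt{\kappa T/\eta}$. Thus $x^{i\to u}$ is $4\theta$-tame. Apply Eq. (A4) and the third bound of Eq. (A3). ∎

## Appendix B: Order below the RKKY scale

### 1. Energy of defects

For both half-filled models, $V^2=J^2$ and $F=\operatorname{tr}\ln\cosh(\beta H/2)+\text{const}$. Following Ref. [4], write

$$H^2=A_0+U,\qquad A_0=H_0^2+J^2,\qquad U=H_0V+VH_0 .$$

The blocks of $U$ are $U_{ij}=\frac J{2d}\tau(s_i+s_j)$ for nearest neighbors, and zero otherwise. The product formula for $\cosh$ gives $F=\Phi(U)+\text{const}$, where

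$$\Phi(U)=\sum_{\omega>0}\ln\frac{\det(A_0+U+\omega^2)}{\det(A_0+\omega^2)} .$$

This expression makes sense for any Hermitian nearest-neighbor matrix $U$ with $A_0\pm U\succeq-T^2$. The physical $U$ qualifies, since $A_0\pm U=(H_0\pm V)^2$. Conjugation by $(-1)^{|i|}$ fixes $A_0$ and reverses $U$, so each term of $\Phi$ is even.

With $Z=(A_0+\omega^2)^{-1/2}U(A_0+\omega^2)^{-1/2}$, the term at frequency $\omega$ is therefore

$$\tfrac12\ln\det(I-Z^2)\le-\tfrac12\|Z\|_2^2\le-\frac{\|U\|_2^2}{2(2+\omega^2)^2}.$$

At least $c\beta$ frequencies lie in $(0,2]$. Hence

$$\Phi(U)\le-c\beta\|U\|_2^2. \tag{B1}$$

### 2. Contours in the Falicov-Kimball model

Call a bond a *defect* if $\sigma_i\ne\sigma_j$. The matrix $U$ equals $\pm J/d$ on defects and vanishes elsewhere. Let $r_{ee'}$ be the length of a shortest lattice path between the midpoints of bonds $e$ and $e'$. Set $\ell=C_1\beta^3$, with $C_1$ large. Join two defects if their distance is at most $\ell$, and call the connected components *contours*. Write $U=\sum_\gamma U_\gamma$ accordingly.

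*Interiors.* Every plaquette has an even number of defects, all in one contour. A contour $\gamma$ therefore meets every closed lattice path an even number of times, and is the edge boundary of a set $I_\gamma$. Choose the side with $|I_\gamma|\le N/2$, breaking ties by a rule that depends only on $\gamma$. The isoperimetric inequality in a box [17] states that

$$|I_\gamma|\le C|\gamma|^{d/(d-1)}. \tag{B2}$$

Let $e,e'$ be defects outside $\gamma$ and on opposite sides of it. A shortest path between them crosses some $e''\in\gamma$, so

$$r_{ee'}=r_{ee''}+r_{e''e'},\qquad r_{ee''}>\ell,\quad r_{e''e'}>\ell. \tag{B3}$$

In particular, every other contour lies entirely on one side of $\gamma$.

*Positivity.* We claim that $A_0+\sum_\gamma t_\gamma U_\gamma\succeq-T^2$ whenever all $t_\gamma\in[-1,1]$. Partition the lattice into cubes of side $\lfloor\ell/(2d)\rfloor$. A cube contains defects of at most one contour. The principal submatrix on that cube is thus a principal submatrix of $A_0+tU$ for some $|t|\le1$. It is positive semidefinite, because $A_0+tU$ is a convex combination of $(H_0\pm V)^2$.

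Now average the block-diagonal part of the matrix over all translates of the partition. The average is positive semidefinite, and differs from the full matrix by at most $C/\ell\le T^2$ in norm. This proves the claim.

*Interactions.* By the claim and Eq. (A2), the inverse of $A_0+\sum_\gamma t_\gamma U_\gamma+\omega^2$ has entries bounded by $4\omega^{-2}e^{-aT^2r_{ij}}$. Let $U'$ and $U''$ be signed sums of the $U_\gamma$ over two disjoint families of contours. Integrate the mixed derivative of $\Phi(t'U'+t''U'')$ over $[0,1]^2$. Since $\Phi(0)=0$, we get

$$|\Phi(U'+U'')-\Phi(U')-\Phi(U'')|\le C\beta^4\sum_{e,e'}\exp(-aT^2r_{ee'}), \tag{B4}$$

where $e$ and $e'$ run over the defects of the two families.

*Removal of a contour.* Write $U=U_\gamma+U_{\rm in}+U_{\rm out}$, separating the other contours by their side of $\gamma$. Reversing all spins in $I_\gamma$ gives a state $s'$ whose matrix is $-U_{\rm in}+U_{\rm out}$.

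Apply Eq. (B4) to the pairs $(U_\gamma,\,U_{\rm in}+U_{\rm out})$ and $(\pm U_{\rm in},\,U_{\rm out})$, using Eq. (B3) for the last two. The total error is at most $C\beta^4|\gamma|(y+2y^2)$, where

$$y=\max_e\sum_{e':\,r_{ee'}>\ell}\exp(-aT^2r_{ee'})\le C\beta^{2d}\exp(-aC_1\beta/2).$$

For large $C_1$ this error is at most $|\gamma|$. Evenness of $\Phi$ and Eq. (B1) now give

$$F(s)-F(s')\le(1-c\beta J^2)|\gamma|. \tag{B5}$$

### 3. Proof of Theorem 2(a)

For a given $\gamma$, the map $s\mapsto s'$ is injective. By Eq. (B5), $\gamma$ is a contour with probability at most $e^{(1-c\beta J^2)|\gamma|}$. At most $(C\ell^d)^m$ possible contours of size $m$ contain a given bond. That bond thus belongs to a contour of size $m$ with probability at most $\rho^m$, where $\rho\le C\beta^{3d-cC_0}$. We can make $\rho$ as small as we wish by increasing $C_0$.

If $i\in I_\gamma$ and $|\gamma|=m$, then Eq. (B2) shows that $\gamma$ has a bond within distance $Cm^2$ of $i$. Hence $i$ lies inside some contour with probability at most $\sum_mCm^{2d}\rho^m\le1/8$. Define

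$$\varphi(s)=\sigma_i\,(-1)^{\#\{\gamma:\ i\in I_\gamma\}}.$$

The right side is unchanged across every bond, so it does not depend on $i$. Each $\sigma_i$ equals $\varphi$ with probability at least $7/8$. Therefore $\langle\sigma_i\sigma_j\rangle\ge1/2$.

The function $\varphi$ is odd and $\pi$ is even, so $\operatorname{var}\varphi=1$. Suppose that $s$ and $s'$ differ only at site $j$. A contour that belongs to just one of them has a bond within distance $\ell+1$ of $j$. Distinct contours of one state are more than $\ell$ apart, so there are at most $C$ such contours.

If all contours of both states have fewer than $cL^{d-1}$ bonds, with $c$ small, then by Eq. (B2) the interiors of these exceptional contours cover at most $N/2$ sites. Evaluating $\varphi$ at an uncovered site $i\ne j$ gives $\varphi(s)=\varphi(s')$. A larger contour occurs with probability at most $CN2^{-cL^{d-1}}$. The right side of Eq. (3) for $\varphi$ is thus at most $CN^22^{-cL^{d-1}}$. ∎

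### 4. Proof of Theorem 2(b)

A Néel state has $\Phi=0$, and $|\nabla_iF|\le C\beta$ everywhere. The states in which every spin is within distance $T$ of its value in a fixed Néel state therefore have $\Phi\ge-CN$. They have product measure at least $(cT^2)^N$. By Jensen's inequality,

$$\langle-\Phi\rangle\le\ln\langle e^{-\Phi}\rangle=-\ln\int e^\Phi\prod_i\nu(\mathrm ds_i)\le C\lambda N .$$

Equation (B1) then gives

$$\sum_{\text{bonds }ij}\langle|\sigma_i-\sigma_j|^2\rangle\le\varepsilon N,\qquad\varepsilon=C\lambda T/J^2.$$

Expand $\sigma$ in real orthonormal eigenvectors $\psi$ of the graph Laplacian of the box. The total squared weight is $N$. In expectation, at least half of it lies on eigenvalues at most $2\varepsilon$, and there are at most $(1+L\sqrt\varepsilon)^d$ such eigenvalues. For one of these eigenvectors, some component $\phi$ of $\sum_i\psi_i\sigma_i$ therefore satisfies

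$$\langle\phi^2\rangle\ge\frac N{6(1+L\sqrt\varepsilon)^d}.$$

Its mean vanishes by symmetry, and $\sum_i\langle\operatorname{var}_i\phi\rangle\le\sum_i\psi_i^2=1$. Equation (3) gives the stated bound. ∎
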